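# NeuMiss networks need only logarithmic depth: a sharp law for prediction with missing values

Claude

*Autonomous unpublished manuscript*

**Abstract.** NeuMiss networks predict from incomplete data by alternating linear layers with multiplications by the mask. Their known guarantee comes from a Neumann series and asks for a depth of order $\kappa$, the condition number of the covariance. Chebyshev acceleration gives $\sqrt\kappa$. We determine what freely chosen weights can achieve. For **every covariance**, one network of depth $L$ has excess risk $O(\log(\kappa L)/L)$ on average over the missing rate. It is a sum of networks of width $d$, the number of features, and the number of summands depends only on $L$. This **logarithmic depth is optimal**: even with unlimited width and a separate network for each rate, the worst-case average excess risk equals $\tanh\big(\frac{\log\kappa}{4L}\big)+O\big(\frac{\log L}{L}\big)$. Depth $\sqrt\kappa$ can be necessary, but only for a vanishing fraction of rates. When correlations are diffuse, we give **explicit weights** for a network of width $3d$ that is asymptotically optimal among all networks of the same depth.

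## 1 Introduction

With $d$ features, a predictor may face $2^d$ missing-value patterns. Even in a Gaussian linear model, each pattern has its own regression coefficients, obtained by inverting a submatrix of the covariance [2, 4]. Le Morvan et al. [1] introduced NeuMiss networks to share this work between patterns. The architecture was later used as a building block for nonlinear problems [3].

A central question in [1] is how complex such a network must be. The answer given there is an error bound that contracts by $1-1/\kappa$ per layer. Classical acceleration improves this to $1-\Theta(1/\sqrt\kappa)$ [8]. Yet the experiments of [1] show that trained networks need far fewer layers than the Neumann iterates that inspired them, as happens for other unrolled algorithms [9]. Subsequent theory has studied sample complexity [4, 7], the implicit regularization of zero imputation [5], and regression coefficients that are polynomials in the mask [6]. To our knowledge, no bound valid for all covariances improves on the depth $\sqrt\kappa$.

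The present paper shows that the right weights give an exponential gain. More precisely,

- We prove that depth $O(\epsilon^{-1}\log(\kappa/\epsilon))$ gives excess risk $\epsilon$ on average over the missing rate, with **no structural assumption** on the covariance. The same network handles a class of Missing At Random (MAR) mechanisms.
- We compute the **exact trade-off** between depth, conditioning and average excess risk.
- We exhibit **critical rates**, at which depth $\sqrt\kappa$ is needed whatever the width.
- For diffuse correlations, we identify the **optimal network at each depth**, and we show that width $3d$ suffices for logarithmic depth.

## 2 Prediction with missing values at a given depth

**Notations.** The mask $m\in\{0,1\}^d$ has $m_i=1$ when $X_i$ is missing, and $s=1-m$ indicates the observed entries. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $\|A\|_{\max}=\max_{ij}|A_{ij}|$. For a matrix $A$, $\operatorname{diag}(A)$ is its diagonal part. Under $\mathbb E_p$, the $s_i$ are independent Bernoulli variables with mean $p$, the *observation rate*. We define $p_\delta$ by $\operatorname{logit}p_\delta=\operatorname{logit}p-\delta$.

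### 2.1 Problem statement

**Assumption 1 (Gaussian linear model).** $X\sim\mathcal N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$, and $Y=\langle\beta,X\rangle+\varepsilon$ with $\|\beta\|_\Sigma=1$. The noise is centered, has finite variance, and is independent of $X$ and the mask.

Centering and scaling are only normalizations. Let $\gamma=\Sigma\beta$. Under MAR, the Bayes predictor is $f^\star=\langle w^\star(s),X\rangle$, where $w^\star_{obs}=\Sigma_{obs}^{-1}\gamma_{obs}$ and $w^\star_{mis}=0$ [1, Proposition 2.1]. For a predictor $\langle w(s),X\rangle$ with $w_{mis}=0$, set
$$r(s)=\|\beta-w^\star(s)\|_\Sigma^2,\qquad R^\star(p)=\mathbb E_p\,r(s),\qquad R(w,p)=\mathbb E_p\|\beta-w(s)\|_\Sigma^2 .$$
These are the risks, minus the noise variance, when the mask is independent of $X$. Both $r$ and $R^\star$ are nonincreasing, with values in $[0,1]$. For such masks our results extend to non-Gaussian data, with the best pattern-wise linear predictor in place of $f^\star$.

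For a positive diagonal matrix $D$, we will use
$$Q=(\Sigma+D)^{-1},\qquad H=I-D^{1/2}QD^{1/2}=D^{-1/2}(\Sigma^{-1}+D^{-1})^{-1}D^{-1/2},\tag{1}$$
$$V(D)=1-\gamma^\top Q\gamma=\|\beta-Q\gamma\|_\Sigma^2+\|Q\gamma\|_D^2 .\tag{2}$$
Here $V(D)$ is the Bayes risk when all features are observed with Gaussian noise of covariance $D$. We have $0\prec H\prec I$, and the $H_{ii}$ are the ridge leverage scores.

### 2.2 Depth and width of NeuMiss networks

A NeuMiss network of depth $L$ computes
$$h_0=s\odot x,\qquad h_\ell=g_\ell\odot(W_\ell h_{\ell-1}),\qquad f=\langle b,h_L\rangle ,$$
where each coordinate of $g_\ell$ is a fixed choice among $1$, the $m_i$ and the $s_i$. The choice $1$ allows residual connections. We omit biases, which cannot reduce the risk when the mask is independent of the centered data. A network is *plain* if it has width $d$ and each $g_\ell$ equals $m$ or $s$. A sum of $N$ plain networks is a network of width $Nd$.

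Every network of depth $L$ has the form $f=\langle w(s),x\rangle$ with $w=s\odot P(s)$, for a polynomial $P$ of degree at most $L$. With unlimited width every such $w$ occurs, by using one chain of units per monomial. We write $R_L(p)$ for the minimum of $R(w,p)$ over this class.

## 3 Logarithmic depth is sufficient and necessary

### 3.1 One shallow network for most missing rates

Drawing $p$ uniformly on $[0,1]$, and then the mask at rate $p$, gives the law $\pi(s)=\big[(d+1)\binom d{|s|}\big]^{-1}$.

**Assumption 2 (MAR with a spread-out rate).** For all $m$, $P(M=m\mid X)=P(M=m\mid X_{obs(m)})\le\Lambda\,\pi(1-m)$.

This covers individuals who each have their own rate, drawn from a density bounded by $\Lambda$. It also covers measurements made in uniformly random order and stopped according to their results, if each stopping time has probability at most $\Lambda/(d+1)$ given $X$ and the order.

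**Theorem 3.1 (logarithmic depth for every covariance).** *Let Assumption 1 hold and $L\ge2$. There is a sum $f=\langle w(s),x\rangle$ of at most $L^{CL}$ plain networks of depth at most $L$, with $C$ an absolute constant, such that*
$$\int_0^1\big(R(w,p)-R^\star(p)\big)\,dp\;\le\;\frac{\log_2(\kappa L^2)+11}{L}.\tag{3}$$
*Under any mechanism satisfying Assumption 2, $\mathbb E(f-f^\star)^2$ is at most $\Lambda$ times this bound.*

A general polynomial of degree $L$ has about $d^L$ coefficients, whereas this network has $O_L(d^2)$ parameters. At fixed accuracy, it is a sum of $\kappa^{O(\log\log\kappa)}$ plain networks, in any dimension.

The reason for the logarithm is easiest to see at a fixed rate. Hide a few more entries at random, apply the Bayes predictor, and average. This damps the high-degree dependence on the mask exponentially.

**Proposition 3.2 (trading observations for depth).** *Under Assumption 1, for all $p\in(0,1)$, $\delta>0$ and $L\ge0$,*
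$$\sqrt{R_L(p)}\le\sqrt{R^\star(p_\delta)}+\sqrt\kappa\,e^{-\delta(L+1)/2}.$$

The averaging is the one-sided noise operator of Boolean analysis [10, 11]. Since $R^\star$ is monotone and bounded, $R^\star(p_\delta)$ is close to $R^\star(p)$ at most rates. Such averaging over the rate is familiar from pinning arguments [12].

Theorem 3.1 needs two further steps. To treat all rates with one network, we hide entries according to a Pólya urn. To control the width, we replace the Bayes predictor by an almost equally accurate predictor that is *analytic in the mask*, with dimension-free bounds on its derivatives. It is obtained by adding noise to the features so as to balance their leverage scores.

### 3.2 The exact trade-off between depth and conditioning

**Theorem 3.3 (sharp law).** *Uniformly over $\kappa\ge1$ and $L\ge2$,*
$$\sup_{d,\Sigma,\beta}\int_0^1\big(R_L(p)-R^\star(p)\big)\,dp=\tanh\Big(\frac{\log\kappa}{4L}\Big)+O\Big(\frac{\log L}L\Big),$$
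*where the supremum is over models satisfying Assumption 1.*

For fixed $\epsilon\in(0,1)$ and $\kappa\to\infty$, the depth needed for average excess risk $\epsilon$ is therefore $(1+o(1))\log\kappa/(4\operatorname{artanh}\epsilon)$. For $\epsilon\le1/2$, the single network of Theorem 3.1 is within a constant factor of this depth.

### 3.3 Critical missing rates

The average over $p$ cannot be removed.

**Proposition 3.4 (critical rates).** *If $p\in(0,1)$ and $L+1\le\frac13\sqrt{p(1-p)\kappa}$, then $\sup_{d,\Sigma,\beta}\big(R_L(p)-R^\star(p)\big)\ge\frac14$.*

In the hard example, the number of strong factors matches the number of observed entries. By (3) and Markov's inequality, the rates at which a given model is this hard have measure tending to zero as $\kappa\to\infty$, uniformly over models.

## 4 Explicit weights for diffuse correlations

### 4.1 The optimal network at each depth

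Fix $p\in(0,1)$ and let $\omega=(1-p)/p$. Consider the network
$$z_0=\frac sp\odot x,\qquad z_{\ell+1}=B_\ell z_\ell+\frac sp\odot(x-B_\ell z_\ell),\qquad f=\gamma^\top Q_Lz_L .\tag{4}$$
It has depth $L$ and width $3d$: a layer stores $s\odot x$, $m\odot B_\ell z_\ell$ and $s\odot B_\ell z_\ell$. Starting from $D_0=\omega\operatorname{diag}(\Sigma)$, define its weights by
$$Q_\ell=(\Sigma+D_\ell)^{-1},\quad \Delta_\ell=\operatorname{diag}(Q_\ell),\quad B_\ell=I-\Delta_\ell^{-1}Q_\ell,\quad D_{\ell+1}=\omega(\Delta_\ell^{-1}-D_\ell).\tag{5}$$
Each layer predicts every feature from the others by ridge regression, then corrects the prediction by inverse probability weighting.

**Theorem 4.1 (optimal weights).** *Under Assumption 1, let $\mu$ be the largest absolute off-diagonal entry of $\Sigma,B_0,\dots,B_{L-1}$. The network (4)–(5) satisfies*
$$|R(w,p)-V(D_L)|\le C\mu,\qquad R(w,p)-R_L(p)\le C\mu^2,$$
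*where $C$ depends only on $L$, $\kappa$ and $p$.*

Iterations of this type are known from adaptive TAP equations and vector approximate message passing [13, 14]. The correspondence between sketching and ridge regularization is also known [15], and Montanari and Wein [16] proved that message passing is optimal among low-degree polynomials in a spiked matrix model. Theorem 4.1 gives optimality among all NeuMiss networks, for a deterministic covariance. It is the source of our lower bounds.

### 4.2 Width $3d$ suffices for very large condition numbers

With tied weights, the constants no longer depend on $\kappa$.

**Proposition 4.2 (one narrow network).** *Under Assumption 1, let $p\in(0,1)$, $\delta,\epsilon\in(0,\frac12]$, $h=p_{\delta/2}$ and $L=\lceil\frac4\delta\log\frac{\kappa}{\delta^2\epsilon^2}\rceil$. Suppose that some positive diagonal $D$ satisfies $\|H-hI\|_{\max}\le c\,\delta^4\epsilon^2/L$. Then network (4), with $Q_L=Q$ and $B_\ell=I-DQ/(1-h)$, satisfies*
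$$R(w,p)\le R^\star(p_\delta)+C\epsilon .$$
*The constants $c,C>0$ depend only on $p$.*

For example, let $\Sigma$ have any spectrum and uniformly random eigenvectors. Choose $D$ scalar with $\operatorname{tr}H=hd$. Concentration on the orthogonal group gives $\|H-hI\|_{\max}=O(\sqrt{\log d/d})$ with high probability. For fixed $p,\delta,\epsilon$, a prediction then costs $O(d^2\log\kappa)$ operations, for $\log\kappa$ up to order $\sqrt{d/\log d}$. Similar incoherence conditions govern the spectra of random submatrices [17, 18].

## 5 Discussion and conclusion

A Neumann series solves the linear system of every pattern. A predictor only has to do well on the patterns that occur, and it can give up a small fraction of its observations. This freedom lowers the required depth from a power of $\kappa$ to $\log\kappa$, and no further.

Our results concern the existence of good weights. They do not show that gradient descent finds them. For general covariances, Theorem 3.1 saves depth but not total arithmetic, and we do not know whether its factor $L^{CL}$ can be reduced to $C^L$. General MAR mechanisms and self-masking are not covered.

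---

# Supplementary materials

## A Proofs

For $I\subset\{1,\dots,d\}$, write $s^I=\prod_{i\in I}s_i$. For a random vector, write $\|f\|_2=(\mathbb E\|f\|^2)^{1/2}$. Given a law with full support on the cube, a function has *level $k$* if it has degree at most $k$ and is orthogonal to all polynomials of lower degree. Every function is an orthogonal sum $f=\sum_kf_k$ of its levels.

We will use twice that, since $R^\star$ is nonincreasing with values in $[0,1]$,
$$\int_0^1R^\star\big((p-x)_+\big)\,dp\le\int_0^1R^\star(p)\,dp+x\qquad(x\ge0).\tag{6}$$

### A.1 Proof of Proposition 3.2

The following argument is standard for conjugate families [19].

**Lemma 1 (thinning).** *Let $s,t$ be random points of the cube, each with full support. Suppose that, for all $I$,*
$$\mathbb E[t^I\mid s]=\rho_{|I|}\,s^I,\qquad \mathbb E[(1-s)^I\mid t]=\rho'_{|I|}\,(1-t)^I .$$
*Let $Tf(s)=\mathbb E[f(t)\mid s]$. If $f$ has level $k$ for $t$, then $Tf$ has level $k$ for $s$, and $\|Tf\|_2^2=\rho_k\rho_k'\|f\|_2^2$.*

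*Proof.* Neither $T$ nor its adjoint $T^*g=\mathbb E[g(s)\mid t]$ increases the degree. Thus $\langle Tf,g\rangle=\langle f,T^*g\rangle=0$ whenever $\deg g<k$. On polynomials of degree $k$, the two operators multiply the top coefficients by $\rho_k$ and $\rho_k'$. Hence $T^*Tf-\rho_k\rho_k'f$ has degree less than $k$, and is orthogonal to $f$. ∎

Draw $s$ at rate $p$. Obtain $t$ by keeping each observed entry with probability $p_\delta/p$. Lemma 1 applies with
$$\rho_k\rho_k'=\Big(\frac{p_\delta}p\cdot\frac{1-p}{1-p_\delta}\Big)^k=e^{-\delta k}.$$
Take $f=w^\star$, which satisfies $\|f\|^2\le\kappa\|f\|_\Sigma^2\le\kappa$. The polynomial $P=\sum_{k\le L}Tf_k$ then satisfies $\|P-Tf\|_2^2\le\kappa e^{-\delta(L+1)}$. Since $Tf=s\odot Tf$, the same bound holds for $w=s\odot P$. Jensen's inequality gives $R(Tf,p)\le R^\star(p_\delta)$. The triangle inequality and $\Sigma\preceq I$ conclude the proof. ∎

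### A.2 An analytic substitute for the Bayes predictor

In Sections A.2 and A.3, assume $L\ge12$ and $\kappa L^2\le2^L$, and set $\tau=L^{-4}$. For $u\in\mathbb R^d$, let $\theta(u)$ minimize
$$\log\det\big(\Sigma^{-1}+\operatorname{diag}(e^{\theta})\big)+\tfrac\tau2\|\theta\|^2-\langle2u-\mathbf 1,\theta\rangle .$$
Put $D=\operatorname{diag}(e^{-\theta})$, with $Q,H$ as in (1). The Hessian is
$$J=\tau I+\operatorname{diag}(H)-H\odot H .$$
Its off-diagonal entries are nonpositive, and its row sums are $\tau+(H-H^2)_{ii}\ge\tau$. This has two consequences.

First, the objective is strongly convex. So $\theta(u)$ is the unique solution of
$$H_{ii}+\tau\theta_i=2u_i-1\qquad(1\le i\le d),\tag{7}$$
and it is analytic by the implicit function theorem. Second, $\tau J^{-1}$ is symmetric and entrywise nonnegative, with row sums at most one.

Define $F(u)=Q\gamma$. Reweighting to control leverage scores is used in matrix sampling [20]. The next proof adapts the golfing scheme of Gross [21].

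**Lemma 2 (accuracy).** *Let $u\in[0,1]^d$ and $O=\{i:u_i=1\}$. Let $O'$ keep each element of $O$ independently with probability $1-1/L$. Then $F=F(u)$ satisfies*
$$\|F\|^2\le\kappa,\qquad\sum_{i:\,u_i=0}F_i^2\le L^{-2},\qquad\|\beta-F\|_\Sigma^2\le\min\big\{1,\ \mathbb E\,r(\mathbf 1_{O'})+2L^{-2}\big\}.$$

*Proof.* We have $\|F\|_\Sigma^2+\|F\|_D^2=\gamma^\top Q\gamma\le1$, which gives the first bound. If $u_i=0$, then (7) gives $D_{ii}\ge e^{1/\tau}\ge L^2$, and the second bound follows. By (2), it remains to show that $V(D)\le\mathbb E\,r(\mathbf 1_{O'})+2L^{-2}$.

For $i\in O$, equation (7) reads $\tau\theta_i=D_{ii}Q_{ii}$, and this quantity lies in $(0,\kappa e^{-\theta_i}]$. Since $\kappa e^{-2L}<\tau$, we get $0<\theta_i\le2L$. With $\eta=L^{-2}$, it follows that
$$D_{ii}\le1,\qquad D_{ii}Q_{ii}\le2L^{-3}\le\eta/e\qquad(i\in O).$$

Draw independent subsets $S_1,\dots,S_L$ of $O$, each at rate $\eta$. Let $\zeta_j=\mathbf 1_O-\eta^{-1}\mathbf 1_{S_j}$, which is centered. Define
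$$y_0=\gamma,\qquad v_j=Qy_j,\qquad y_{j+1}=\zeta_{j+1}\odot Dv_j,\qquad z=\sum_{j<L}\Sigma v_j+y_L .$$
On the set $O''=O\setminus\bigcup_jS_j$, we have $y_{j+1}=y_j-\Sigma v_j$. Thus $z$ agrees with $\gamma$ on $O''$, and
$$z^\top\Sigma^{-1}z\ge\gamma_{O''}^\top\Sigma_{O''}^{-1}\gamma_{O''}=1-r(\mathbf 1_{O''}).$$

Let $a_j=\mathbb E\,y_j^\top Qy_j=\mathbb E\|v_j\|_\Sigma^2+\mathbb E\|v_j\|_D^2$. The coordinates of $\zeta_{j+1}$ are independent with variance at most $1/\eta$, so $a_{j+1}\le e^{-1}\mathbb E\|v_j\|_D^2$. Therefore $a_L\le e^{-L}$ and $\mathbb E\|v_j\|_\Sigma^2\le a_j-a_{j+1}$.

The vector $y_L$ is supported on $O$, so $y_L^\top(\Sigma+D)y_L\le2\|y_L\|^2$. By Cauchy–Schwarz, $\|y_L\|^2\le2y_L^\top Qy_L$. All terms of $z$ after the first are martingale differences, and hence
$$\mathbb E\,z^\top\Sigma^{-1}z=\sum_{j<L}\mathbb E\|v_j\|_\Sigma^2+\mathbb E\,y_L^\top\Sigma^{-1}y_L\le a_0+2\kappa e^{-L}.$$
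As $a_0=1-V(D)$, we obtain $V(D)\le\mathbb E\,r(\mathbf 1_{O''})+2L^{-2}$. Finally, $O''$ keeps each element of $O$ independently with probability $(1-\eta)^L\ge1-1/L$, and $r$ is nonincreasing. ∎

### A.3 Controlling the Taylor coefficients

Let $\xi\in\mathbb R^d$ and $\Xi=\operatorname{diag}(\xi)$. Any matrix-valued homogeneous polynomial $P(\xi)$ of degree $k$ is a finite sum of *words* $W_0\Xi W_1\cdots\Xi W_k$ with $d\times d$ factors. For vector-valued polynomials, $W_k$ is a column. Let $|P|$ be the infimum of $\sum\prod_j\|W_j\|$ over these representations. This is a norm, and $|PP'|\le|P||P'|$.

Two operations do not increase it.

- *Taking the diagonal.* Indeed, $\operatorname{diag}(P)=\mathbb E[ZPZ]$ for a diagonal matrix $Z$ of independent signs.
- *Replacing $\operatorname{diag}(v)$ by $\operatorname{diag}(Av)$, where $A$ is entrywise nonnegative with row and column sums at most one.* By the substochastic form of Birkhoff's theorem, $A$ is a convex combination of partial permutation matrices $\Pi$, and $\operatorname{diag}(\Pi v)=\Pi\operatorname{diag}(v)\Pi^\top$.

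**Lemma 3 (dimension-free analyticity).** *For every $u\in\mathbb R^d$ and $k\ge1$, the term $F^{(k)}_u(\xi)$ of degree $k$ in the Taylor series of $F(u+\xi)$ satisfies $|F_u^{(k)}|\le\sqrt\kappa\,(32/\tau^2)^k$.*

*Proof.* Let $D,H,J$ be evaluated at $u$. Set $\vartheta=\theta(u+\xi)-\theta(u)$, and
$$\Theta=\operatorname{diag}(\vartheta),\qquad E=e^\Theta-I,\qquad G=E(I+HE)^{-1}.$$
At $u+\xi$, the matrix $D^{-1}$ becomes $D^{-1}(I+E)$. We use (1), the formula $F=D^{-1}(\Sigma^{-1}+D^{-1})^{-1}\beta$, and the identity
$$(I+E)(H^{-1}+E)^{-1}=H+(I-H)GH .$$
They show that the leverage scores change by the diagonal of $(I-H)GH$, and that
$$F(u+\xi)-F(u)=D^{-1/2}(I-H)\,G\,HD^{1/2}\beta .\tag{8}$$
Subtracting (7) at $u$ from (7) at $u+\xi$ gives
$$\operatorname{diag}(J\vartheta)=2\Xi-\operatorname{diag}\big((I-H)(G-\Theta)H\big).\tag{9}$$

Expand $E$ and $G$ in powers of $\Theta$, and replace each factor $\Theta$ by a scalar $x$. The series $E$ is majorized coefficientwise by $x/(1-x)$. Since $\|H\|\le1$, $G$ is majorized by $x/(1-2x)$, and $G-\Theta$ by $2x^2/(1-2x)$.

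Let $\Theta_k$ be the term of degree $k$ of $\Theta$. Set $z=\tau^2/32$ and $a_n=\sum_{k=1}^n|\Theta_k|z^k$. The term of degree $k$ of $G-\Theta$ involves only $\Theta_1,\dots,\Theta_{k-1}$. Applying the two operations above to (9), with $A=\tau J^{-1}$, yields
$$a_n\le\frac1\tau\Big(2z+\frac{2a_{n-1}^2}{1-2a_{n-1}}\Big),\qquad a_0=0 .$$
If $a_{n-1}\le\tau/8$, the right side is at most $\tau/16+\tau/24\le\tau/8$. So $a_n\le\tau/8$ for all $n$, and the term of degree $k$ of $G$ has norm at most $z^{-k}$.

It remains to bound the outer factors in (8). We have $D^{-1/2}\Sigma D^{-1/2}=H(I-H)^{-1}$. Thus $\|D^{-1/2}(I-H)y\|_\Sigma^2=y^\top H(I-H)y\le\|y\|^2$, so the left factor has operator norm at most $\sqrt\kappa$. Since $H^2\preceq H(I-H)^{-1}$, we also have $\|HD^{1/2}\beta\|\le\|\beta\|_\Sigma=1$. ∎

### A.4 Proof of Theorem 3.1

If the right side of (3) is at least one, take $w=0$. Otherwise $L\ge12$ and $\kappa L^2\le2^L$, and
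$$c=\lceil\log_2(L\sqrt\kappa)\rceil\ \le\ K=\lfloor L/2\rfloor .$$
Write $(x)_k=x(x+1)\cdots(x+k-1)$.

**Step 1: thinning all rates at once.** Draw $p$ uniformly. Given $p$, draw $s$ at rate $p$ and, independently, $A\sim\mathrm{Bin}(K,p)$. Then $A$ is uniform on $\{0,\dots,K\}$. Given $A=a$, the rate is $\mathrm{Beta}(a+1,K-a+1)$. We call $\pi_a$ the resulting law of $s$, so that $\pi$ is the average of the $\pi_a$.

For $a\ge c$, we couple $s\sim\pi_a$ with some $t\le s$. Draw a probability vector from $\mathrm{Dirichlet}(a+1-c,\ c,\ K-a+1)$. Use it to draw the pairs $(s_i,t_i)$ independently among $(1,1)$, $(1,0)$ and $(0,0)$. Then $t\sim\pi_{a-c}$.

In a Dirichlet vector with three coordinates, the ratio of two coordinates is independent of the third. Hence Lemma 1 applies, with
$$\rho_k=\frac{(a+1-c)_k}{(a+1)_k},\qquad\rho_k'=\frac{(K-a+1)_k}{(K-a+1+c)_k}.$$
Each has the form $\prod_{j=0}^{c-1}\frac{x+j}{x+j+k}$ with $x+j\le K$. Therefore $\rho_k\rho_k'\le4^{-c}$ for $k\ge K$.

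Let the $U_i$ be independent, equal to $1$ with probability $1-1/L$, and otherwise uniform on $[0,1]$. Define $f(t)=\mathbb E_U F(t\odot U)$ and
$$P_a=\sum_{k\le K}Tf_k\quad(a\ge c),\qquad P_a=0\quad(a<c),\qquad P(s)=\sum_a\mathbb P(A=a\mid s)\,P_a(s).$$
Here $T$ and the levels $f_k$ are those of the coupling with index $a$.

**Step 2: the risk.** Let $Z=F(t\odot U)$ if $A\ge c$, and $Z=0$ otherwise. Put $\bar Z=\mathbb E[Z\mid s]$. Lemmas 1 and 2 and Jensen's inequality give
$$\|P-\bar Z\|_2\le2^{-c}\sqrt\kappa\le1/L,\qquad\|m\odot\bar Z\|_2\le1/L,\qquad\|\beta-\bar Z\|_\Sigma\le1 .$$
The law of $t$, restricted to the event $A\ge c$, is $\frac1{K+1}\sum_{a\ge c}\pi_{a-c}\le\pi$. When $t$ has rate $p$, the set $O'$ of Lemma 2 has rate $(1-1/L)^2p\ge p-2/L$. By (6),
$$\mathbb E\|\beta-\bar Z\|_\Sigma^2\le\frac c{K+1}+\int_0^1R^\star(p)\,dp+\frac2L+\frac2{L^2}.$$

Now let $\hat P$ be any function with $\|\hat P-P\|_2\le1/L$, and let $w=s\odot\hat P$. Then $\|w-\bar Z\|_2\le3/L$, which adds at most $6/L+9/L^2$ to the last bound. Since $c/(K+1)\le(\log_2(\kappa L^2)+2)/L$, this $w$ satisfies (3). It remains to find such a $\hat P$ that uses few plain networks.

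**Step 3: a formula for each level.** Fix $a\ge c$ and $1\le k\le\min(K,d)$. The rate of $t$ is $\mathrm{Beta}(\alpha,\alpha')$, with $\alpha=a+1-c\ge1$ and $\alpha+\alpha'=K+2$. For $|I|=k$, let $\nabla_I$ be the iterated finite difference in the coordinates of $I$, and set
$$\ell_I(g)=\mathbb E_{p\sim\mathrm{Beta}(\alpha+k,\alpha'+k)}\ \mathbb E_p\nabla_Ig .$$
We claim that $\ell_I(f)$ is the coefficient of $t^I$ in $f_k$. On polynomials of degree at most $k$, $\ell_I$ extracts the coefficient of $t^I$. Moreover,
$$(p(1-p))^k\,\mathbb E_p\nabla_Ig=\mathbb E_p\Big[g(t)\prod_{i\in I}(t_i-p)\Big].$$
So $\ell_I(g)$ is proportional to the inner product of $g$ with $\mathbb E[\prod_{i\in I}(t_i-p)\mid t]$, under the $\mathrm{Beta}(\alpha,\alpha')$ prior. This function has degree at most $k$, because $\mathbb E[p^j\mid t]$ has degree at most $j$. Thus $\ell_I$ vanishes on all levels above $k$, which proves the claim.

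Next, for $I=\{i_1,\dots,i_k\}$, define
$$\psi_I(s)=\sum_{x\in\{0,1\}^k}\sigma(x)\prod_{j=1}^k(s_{i_j}-1+x_j),$$
where $\sigma$ is the probability vector proportional to $1/\pi_a(s_I=x)$. By exchangeability, $\sigma$ depends neither on $I$ nor on its ordering. The leading term of $\psi_I$ is $s^I$.

The product above equals $(-1)^{k-|x|}\mathbf 1_{s_I=x}$, so $\psi_I$ is orthogonal to all polynomials in $s_I$ of degree less than $k$. For $|I'|<k$, the function $\mathbb E[s^{I'}\mid s_I]=s^{I'\cap I}\,\mathbb E[p^{|I'\setminus I|}\mid s_I]$ is such a polynomial. Hence $\psi_I$ has level $k$. (See [22] for such decompositions of urn sequences.) A function of level $k$ is determined by its top coefficients, so
$$Tf_k=\rho_k\sum_{|I|=k}\ell_I(f)\,\psi_I .\tag{10}$$

We now express $\ell_I(f)$ through derivatives of $F$. When $t$ has rate $p$, each coordinate of $u=t\odot U$ has density $p/L$ on $(0,1)$. For smooth $g$,
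$$\mathbb E\,g(U_i)-g(0)=\int_0^1\mathbb P(U_i>x)\,g'(x)\,dx=\mathbb E[\phi_p(u_i)g'(u_i)],$$
where $\phi_p(x)=\frac Lp\,\mathbb P(U_i>x)\mathbf 1_{0<x<1}$. Applying this in each coordinate of $I$ gives
$$\ell_I(f)=\mathbb E\Big[\partial_IF(u)\prod_{i\in I}\phi_p(u_i)\Big].\tag{11}$$
The law of $(p,u)$ in (11) does not depend on $I$. Also $0\le\phi_p\le L/p$, and $\mathbb E\,p^{-k}=(K+2+k)_k/(\alpha)_k\le(2L)^k$.

**Step 4: from derivatives to plain networks.** A *gated word* is a product $W_0G_1W_1\cdots G_jW_j$ with each $G_i\in\{\operatorname{diag}(s),\operatorname{diag}(m)\}$. Define the norm $[\,\cdot\,]_k$ as in Section A.3, using gated words with at most $k$ gates.

Fix $p$, $u$ and $x$, and write $F_u^{(k)}$ as a sum of words. Expand each word as $\sum b(i_1,\dots,i_k)\,\xi_{i_1}\cdots\xi_{i_k}$, where $i_j$ is the index read by the $j$-th factor $\Xi$. Then $\partial_IF(u)$ is the sum of the coefficients $b$ over all words and all orderings of $I$.

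In each word, replace the $j$-th factor $\Xi$ by $\operatorname{diag}(\phi_p(u))\operatorname{diag}(s-1+x_j)$. The second matrix is $\operatorname{diag}(s)$ or $-\operatorname{diag}(m)$. By (10) and (11), we obtain $Tf_k/\rho_k$ by keeping only the tuples of distinct indices and averaging over $p$, $u$ and $x\sim\sigma$.

Distinct indices can be selected by color-coding [23]. Color the coordinates independently and uniformly with $k$ colors. Insert the projector on color $j$ next to the $j$-th gate. A tuple survives with probability $k^{-k}$ if its indices are distinct, and never otherwise. By Lemma 3 and convexity of the norm,
$$[Tf_k]_k\le k^k\,(2L^2)^k\,\sqrt\kappa\,(32L^8)^k .$$
The constant $Tf_0$ has norm at most $\sqrt\kappa$. Since $\kappa\le2^L$, we get $[P_a]_K\le L^{O(L)}$.

We next treat the mixing weights. With $n=|s|$,
$$\mathbb P(A=a\mid s)=\binom Ka\frac{(n+1)_a\,(d-n+1)_{K-a}}{(d+2)_K}.$$
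The fraction is a product of $K$ factors, each a convex combination of $0$, $1$, $n/d$ and $(d-n)/d$. The matrix $(n/d)I$ is the average of $\Pi\operatorname{diag}(s)\Pi^\top$ over cyclic shifts $\Pi$, and similarly for $(d-n)/d$. Hence $[\mathbb P(A=a\mid s)I]_K\le\binom Ka$. As $2K\le L$, we conclude that $[P]_L<B$ for some $B=L^{O(L)}$.

Finally we apply Maurey's sampling argument [24]. The function $P/B$ is the expectation of a random gated word of Euclidean norm at most one at every $s$. Multiplying the average of $N=\lceil B^2L^2\rceil$ independent copies by $B$ gives $\hat P$ with $\mathbb E\|\hat P-P\|_2^2\le L^{-2}$. Some realization meets this bound. After transposing each word, $\langle\hat P(s),s\odot x\rangle$ is a sum of $N\le L^{CL}$ plain networks of depth at most $L$. This proves (3).

**Step 5: MAR mechanisms.** By Pythagoras, $\|w-w^\star\|_\Sigma^2=\|\beta-w\|_\Sigma^2-r(s)$. Under Assumption 2, the excess risk is
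$$\sum_s\mathbb E\big[P(M=1-s\mid X)\,\langle w(s)-w^\star(s),X\rangle^2\big]\le\Lambda\sum_s\pi(s)\|w(s)-w^\star(s)\|_\Sigma^2 .$$
The last sum is the left side of (3). ∎

### A.5 Proof of Theorem 4.1

From now on, $\xi_i=1-s_i/p$ and $\Xi=\operatorname{diag}(\xi)$. These variables are centered and satisfy $\xi_i^2=\omega+(1-\omega)\xi_i$. The functions $e_i\xi^I$ form an orthogonal basis of the vector-valued functions of the mask. Let $\mathsf P$ project on those with $i\notin I$, and let $\mathsf P^\perp$ be the complementary projector. Let $\mathcal F_k$ be the span of those with $i\notin I$ and $|I|=k$.

**Lemma 4.**

*(a) $\Xi$ maps $\mathcal F_k$ to level $k+1$. If $f=\mathsf Pf$, then $\mathsf P\Xi f=0$ and $\|\Xi f\|_2=\sqrt\omega\|f\|_2$.*

*(b) If $g=\mathsf P^\perp g$, then $\|\mathsf P\Xi g\|_2=\sqrt\omega\|g\|_2$ and $\mathsf P^\perp\Xi g=(1-\omega)g$.*

*(c) For a fixed matrix $A$, the operator $\mathsf P^\perp A\mathsf P^\perp$ has norm at most $k\|A\|_{\max}$ on functions of degree at most $k$.*

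*Proof.* For $i\notin I$, $\Xi(e_i\xi^I)=e_i\xi^{I\cup\{i\}}$, which gives (a). For (b), write $g=\Xi f$ with $f=\mathsf Pf$, so that $\Xi g=\omega f+(1-\omega)g$. For (c), the operator acts on the coefficient of $\xi^I$ as the principal submatrix $A_{II}$. ∎

The quantity $1/(Q_\ell)_{ii}-(D_\ell)_{ii}$ is the variance of $X_i$ given noisy observations of the other features, so it lies in $[1/\kappa,1]$. All matrices in (5), and $\Xi$, therefore have norms bounded in terms of $\kappa$ and $p$.

The recursion (4) reads $z_{\ell+1}=(I-\Xi)x+\Xi B_\ell z_\ell$. Transposing it gives
$$w=(I-\Xi)\sum_{\ell=0}^Lu_\ell,\qquad u_L=Q_L\gamma,\qquad u_\ell=B_\ell^\top\Xi u_{\ell+1}.\tag{12}$$
We compute the residual $g=\gamma-\Sigma w$ from the form $w=u_L+\sum_{\ell<L}(u_\ell-\Xi u_{\ell+1})-\Xi u_0$. Let $\Sigma^\circ=\Sigma-\operatorname{diag}(\Sigma)$. By (5),
$$\gamma-\Sigma u_L=D_Lu_L,\qquad-\Sigma(u_\ell-\Xi u_{\ell+1})=D_\ell u_\ell+\omega^{-1}D_{\ell+1}\Xi u_{\ell+1},$$
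and $\Sigma\,\Xi u_0=\omega^{-1}D_0\Xi u_0+\Sigma^\circ\Xi u_0$. Summing these identities,
$$g=\sum_{\ell=0}^LD_\ell(I+\omega^{-1}\Xi)u_\ell+y,\qquad y=\Sigma^\circ\Xi u_0 .$$
On observed coordinates $\xi_i=-\omega$. Hence $s\odot g=s\odot y$.

Let $A$ be one of $\Sigma^\circ,B_0^\top,\dots,B_{L-1}^\top$. These matrices have zero diagonal, so $\|A\|_{\max}\le\mu$. By Lemma 4, if $v\in\mathcal F_k$, then $A\Xi v$ is within $(k+1)\mu\sqrt\omega\|v\|_2$ of $\mathcal F_{k+1}$. Since $u_L\in\mathcal F_0$, induction shows that $u_\ell$ is within $C\mu$ of $\mathcal F_{L-\ell}$, and that $y$ is within $C\mu$ of $\mathcal F_{L+1}$.

The coefficients of any network of depth $L$ have the form $w_i'=s_iv_i$, where $v_i$ has degree at most $L$ and does not involve $s_i$. They are therefore orthogonal to $\mathcal F_{L+1}$. It follows that
$$|\mathbb E\langle g,w'\rangle|=|\mathbb E\langle y,w'\rangle|\le C\mu\|w'\|_2 .$$
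Applying this to $w'-w$,
$$R(w',p)-R(w,p)=\mathbb E\|w'-w\|_\Sigma^2-2\,\mathbb E\langle g,w'-w\rangle\ge-\kappa C^2\mu^2 .$$

Finally, $(I-\Xi)v$ is centered for $v\in\mathcal F_k$ with $k\ge1$. So (12) gives $\mathbb Ew=u_L+O(\mu)$, and
$$R(w,p)=\langle\gamma,\beta-\mathbb Ew\rangle-\mathbb E\langle g,w\rangle=V(D_L)+O(\mu).\qquad∎$$

### A.6 Proofs of Theorem 3.3 and Proposition 3.4

**Upper bound in Theorem 3.3.** Take $\delta=\log(\kappa L^2)/L$ in Proposition 3.2. This gives $R_L(p)\le R^\star(p_\delta)+3/L$. Since $\max_p(p-p_\delta)=\tanh(\delta/4)$, inequality (6) bounds the integral by $\tanh(\delta/4)+3/L$. It remains to use that $\tanh$ is 1-Lipschitz.

**A family of hard models.** Let $\nu=1/\kappa$, $\alpha\in(0,1)$ and $\lambda\in[\nu,1]$. Choose orthogonal projectors $\Pi$ of rank $\lfloor\alpha d\rfloor$ and unit vectors $v\in\ker\Pi$ such that $\|\Pi-\alpha I\|_{\max}\to0$ and $\|v\|_\infty\to0$ as $d\to\infty$. A uniformly random rotation provides such a sequence. Set
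$$\Sigma=\Pi+\nu(I-\Pi)+(\lambda-\nu)vv^\top,\qquad\beta=v/\sqrt\lambda .$$
For $t>0$, the matrix $(\Sigma+tI)^{-1}$ differs from $\big(\frac\alpha{1+t}+\frac{1-\alpha}{\nu+t}\big)I$ by $o(1)$ in $\|\cdot\|_{\max}$. Define
$$a=\alpha+(1-\alpha)\nu,\qquad b=1-\alpha+\alpha\nu,\qquad\varrho=\frac b{\omega a}.$$
Then $a+b=1+\nu$, and $a/b$ ranges over $(\nu,1/\nu)$ as $\alpha$ varies. Induction in (5) gives $\mu\to0$ and $\|D_\ell-t_\ell I\|\to0$, where
$$t_0=\frac b\varrho,\qquad t_{\ell+1}=\frac b\varrho\cdot\frac{\nu/a+t_\ell}{b+t_\ell}.\tag{13}$$
We have $V(tI)=t/(\lambda+t)$, and $R^\star\le R_\ell$ for every $\ell$. Theorem 4.1 thus gives, for every $p\in(0,1)$,
$$\lim_{d\to\infty}R_L(p)=\frac{t_L}{\lambda+t_L},\qquad\limsup_{d\to\infty}R^\star(p)\le\inf_\ell\frac{t_\ell}{\lambda+t_\ell}.\tag{14}$$
By (13), $1/t_{\ell+1}\le\varrho/b+\varrho/t_\ell$ and $t_{\ell+1}\le(\nu/a+t_\ell)/\varrho$. Consequently,
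$$t_L\ge\frac{b\,\varrho^{-(L+1)}}{L+1}\quad\text{if }\varrho\ge1,\qquad\inf_\ell t_\ell\le\frac\nu{a(\varrho-1)}\quad\text{if }\varrho>1.\tag{15}$$

**Lower bound in Theorem 3.3.** Let $\theta=\log(\kappa/(8L^4))/(L+2)$. If $\theta\le1/L$, then $\log\kappa=O(\log L)$ and there is nothing to prove. Otherwise choose $\alpha$ so that $a/b=e^{-\theta/2}$, which implies $ab\ge e^{-\theta}/4$. Let $\lambda=L^2\nu/a$.

Consider the rates with $\operatorname{logit}p\in[-\theta/2+1/L,\ \theta/2]$. For these, $\log\varrho\in[1/L,\theta]$, and (15) gives
$$t_L\ge\frac{be^{-\theta(L+1)}}{2L}=4be^\theta L^3\nu\ge L\lambda,\qquad\inf_\ell t_\ell\le\frac{L\nu}a=\frac\lambda L .$$
The first chain also shows that $\lambda\le1$, and clearly $\lambda\ge\nu$.

By (14), the excess risk at these rates is asymptotically at least $1-2/(L+1)$. They form an interval of length at least $\tanh(\theta/4)-1/(4L)$. By Fatou's lemma, the supremum in the theorem is at least $\tanh(\theta/4)-O(1/L)$. Finally, $\tanh$ is 1-Lipschitz and concave on $[0,\infty)$, so
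$$\tanh\frac\theta4\ge\frac L{L+2}\tanh\Big(\frac{\log\kappa}{4L}\Big)-O\Big(\frac{\log L}L\Big).\qquad∎$$

**Proof of Proposition 3.4.** The hypothesis implies $\nu<\omega<1/\nu$. We can thus choose $\alpha$ with $\varrho=1$, and take $\lambda=\sqrt{\omega\nu}\in[\nu,1]$. Then $b=(1+\nu)(1-p)$, and (15) gives $t_L\ge(1-p)/(L+1)\ge3\lambda$.

The map in (13) is increasing, since $ab\ge\nu$, and tends to $t_0$ at infinity. So $t_\ell$ decreases to its positive fixed point, which is $\sqrt{\omega\nu}=\lambda$. By (14), the excess risk is asymptotically at least $\frac34-\frac12$. ∎

### A.7 Proof of Proposition 4.2

Constants in this section depend only on $p$. Let $k=1-h$, $A=H-hI$ and $\tau=c\delta^4\epsilon^2$, so that $L\|A\|_{\max}\le\tau$. We compare both $R(w,p)$ and $R^\star(p_\delta)$ with $V(D)$. From (1),
$$0\preceq D^{1/2}Q\Sigma QD^{1/2}=H-H^2=hkI+(k-h)A-A^2 .\tag{16}$$
On functions of degree at most $L$, Lemma 4(c) and (16) give
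$$\|\mathsf P^\perp A\mathsf P^\perp\|\le\tau,\qquad\|A\mathsf P^\perp\|^2=\|\mathsf P^\perp A\|^2\le hk+\tau .$$

**Contraction.** With the notation of (12), let $y_j=D^{1/2}u_{L-j}$. Then $y_0$ is deterministic, $\|y_0\|\le1$, and $y_{j+1}=k^{-1}A\Xi y_j$. Put $a_j=\|\mathsf Py_j\|_2$ and $b_j=\|\mathsf P^\perp y_j\|_2$. Since $\omega h/k=e^{-\delta/2}$, Lemma 4 gives, for $j<L$,
$$a_{j+1}\le(e^{-\delta/4}+C\tau)a_j+Cb_j,\qquad b_{j+1}\le C\tau a_j+(e^{-\delta/4}+C\tau)b_j .$$
For small $c$, the quantity $a_j+b_j/\sqrt\tau$ therefore contracts by $e^{-\delta/4}+C\sqrt\tau\le e^{-\delta/8}$. As $b_0=0$, the sum $v=\sum_{j<L}y_j$ and the last iterate satisfy
$$\|v\|_2\le C/\delta,\qquad\|\mathsf P^\perp v\|_2\le C\delta\epsilon,\qquad\sqrt\kappa\,\|y_L\|_2\le\delta\epsilon .$$

**The risk of the network.** With $z=\Xi v$, equation (12) becomes
$$w=Q\gamma-k^{-1}QD^{1/2}z-\Xi D^{-1/2}y_L .$$
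The last term has norm $O(\epsilon)$, because $\kappa D_{ii}\ge D_{ii}Q_{ii}\ge k/2$. By Lemma 4,
$$\|\mathbb Ez\|\le\|\mathsf Pz\|_2\le C\delta\epsilon,\qquad\|z\|_2^2\le\omega\|v\|_2^2+C\epsilon,\qquad|\mathbb E\langle z,Az\rangle|\le C\epsilon .$$
The identity $v+y_L=y_0+k^{-1}Az$ then gives $\|v\|_2^2\le\|y_0\|^2+k^{-2}\|Az\|_2^2+C\epsilon$. Using (16) and $\omega h/k\le1$,
$$\mathbb E\|k^{-1}QD^{1/2}z\|_\Sigma^2\le\|v\|_2^2-k^{-2}\|Az\|_2^2+C\epsilon\le\|y_0\|^2+C\epsilon .$$
The cross term with the deterministic vector $\beta-Q\gamma$ is $O(\|\mathbb Ez\|)$. Since $\|y_0\|=\|Q\gamma\|_D$, equation (2) gives
$$R(w,p)\le V(D)+C\epsilon .\tag{17}$$

**The Bayes risk, by duality.** Consider the model $\Sigma'=\Sigma^{-1}/\kappa$, $\beta'=\sqrt\kappa\,\gamma$, with $D'=D^{-1}/\kappa$. It satisfies Assumption 1. By (1) and (2), $H'=I-H$ and $V'(D')=1-V(D)$. Its Bayes risk on the complementary pattern is
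$$r'(1-s)=\min_{x:\ x_{obs}=\gamma_{obs}}x^\top\Sigma^{-1}x=1-r(s).$$
The rate $p'=1-p_\delta$ satisfies $p'_{\delta/2}=1-h$, and it stays in a compact subset of $(0,1)$ determined by $p$. So (17) applies to this model at rate $p'$. Since no network beats the Bayes predictor, it gives
$$1-R^\star(p_\delta)\le1-V(D)+C\epsilon .$$
Combining this with (17) proves the proposition. ∎
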